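\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\x}{\mathbf x}
\newcommand{\X}{\mathbf X}
\newcommand{\G}{\mathcal G}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathcal E_{\mathrm{opt}}}
\allowdisplaybreaks

\title{Minimax Rates for Temporal Contrasts of Heterogeneous\\ Survival Treatment Effects with Hierarchical Deep Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The change over follow-up in a conditional average treatment effect (CATE) on survival is harder to estimate than the effect itself. Suppose that the CATE is compositional in the covariates, with regression rate $n^{-c}$, and has a $\beta$-H\"older time derivative. Ghosal, Meng, Sun and Li bounded the squared error of time-normalized contrasts by $n^{-\beta c/(1+\beta)}+\mathcal E^{2\beta/(1+\beta)}$, up to logarithms, where $\mathcal E$ is the nuisance error. We improve both exponents and find the optimal ones. In the same model, a hierarchical spline expansion with network coefficients attains, up to logarithms,
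\[
n^{-\frac{\beta c}{1+\beta-c/2}}+n^{-\frac{(\beta+1/2)c}{1+\beta+c/2}}+\mathcal E^{\frac{1+2\beta}{1+\beta}}
\]
on quasi-uniform grids. The first and third terms are unavoidable for every nondegenerate compositional class. For each $c$, the second is unavoidable for some class. When hazards are bounded, the second term disappears and the third becomes $\mathcal E^2$. In that case we determine the minimax risk up to constants, jointly in the sample size, the grid size and the three nuisance errors. We also treat irregular grids and obtain conservative confidence intervals for contrasts over shrinking time gaps.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deciding when to reassess a patient requires knowing whether the benefit of treatment is growing, stable or fading. Let $\tau_0(\x;t)$ be the conditional average treatment effect (CATE) on the probability of surviving past time $t$. The relevant quantity is then the temporal contrast $\tau_0(\x;t')-\tau_0(\x;t)$. Dividing by $t'-t$ makes contrasts comparable across time gaps, but it magnifies every source of estimation error.

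Most theory for survival CATEs concerns their levels. Examples are the forests of \citet{cui}, the orthogonal learners of \citet{frauen} and the multi-output networks of \citet{sun}. For uncensored data, \citet{ren} obtain compositional rates for conditional event probabilities. \citet{pryce} estimate smooth effect curves by regressing increments of pseudo-outcomes, a device that we also use.

The closest work is that of \citet{ghosal}, whose model and risk we adopt. The CATE has compositional regression rate $n^{-c}$ at each time and a $\beta$-H\"older time derivative. Their Theorem~5.5 and Lemma~A.1 bound the time-normalized contrast risk of an exact least squares fit with $m$ splines by a multiple of
\begin{equation}\label{eq:old}
m^2\bigl(n^{-c}\log^3n+\mathcal E^2\bigr)+m^{-2\beta},
\end{equation}
where $\mathcal E$ is the largest uniform nuisance error. To our knowledge this is the best available guarantee, and no lower bound is known.

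The bound \eqref{eq:old} is deduced from the error in levels. It therefore misses a feature of survival data: a patient leaves the risk set only once. The pseudo-outcome path has bounded variation, so its increment over a typical interval of length $h$ has variance of order $h$. The nuisance bias has small total variation for the same reason. Using these facts is not immediate, because the model lets the variance in any one interval concentrate on a small, unknown group of patients.

We make three contributions. First, we construct a learner that improves both exponents obtainable from \eqref{eq:old}, with no further assumption on the data distribution. Table~\ref{tab} gives the rates, in which $\bar c=c\wedge(1-c)$ and
\begin{equation}\label{eq:alphas}
\alpha_0=\frac{\beta c}{1+\beta},\qquad
\alpha_1=\frac{\beta c}{1+\beta-c/2},\qquad
\alpha_2=\frac{(\beta+1/2)c}{1+\beta+c/2}.
\end{equation}
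One always has $\alpha_1\wedge\alpha_2>\alpha_0$. For $\beta=1$ and $c=2/3$, the bound $n^{-1/3}+\mathcal E$ becomes $n^{-2/5}+\mathcal E^{3/2}$, and it becomes $n^{-2/5}+\mathcal E^2$ if hazards are bounded. Second, we prove matching lower bounds for all grid sizes and all nuisance errors. Without bounded hazards they reveal an elbow: the worst-case exponent changes from $\alpha_1$ to $\alpha_2$ when it passes $1/2$. Third, we improve \eqref{eq:old} by a power of $m$ on every irregular grid that it covers, and derive confidence intervals for contrasts.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Bound free of $J$ & Bound for coarse grids\\
\midrule
\citet{ghosal} & $n^{-\alpha_0}+\mathcal E^{2\beta/(1+\beta)}$ & $J^2n^{-c}+J^2\mathcal E^2$\\
This paper, same model & $n^{-(\alpha_1\wedge\alpha_2)}+\mathcal E^{(1+2\beta)/(1+\beta)}$ & $J^{2-\bar c}n^{-c}+J\mathcal E^2$\\
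This paper, bounded hazards & $n^{-\alpha_1}+\mathcal E^2$ & $J^{2-c}n^{-c}+\mathcal E^2$\\
\bottomrule
\end{tabular}
\caption{Contrast risk on $J$ equally spaced times, omitting logarithms and optimization error. The top right entry comes from separate fits at each time.}\label{tab}
\end{table}

Several ingredients are borrowed. Regressing the coefficients of an expansion in the response on covariates is the approach of \citet{izbicki} to conditional densities. For an ordinary H\"older ball, $\alpha_1$ has the form of the anisotropic exponent in that problem \citep{efromovich}. Our coefficient classes build a chaining decomposition into the estimator, as \citet{gaillard} do in online regression. Treating the nuisance estimates as given, with bounded errors, is the structure-agnostic formulation of \citet{bkw}.

Section~\ref{sec:method} describes the model and the architecture. Sections~\ref{sec:est} and~\ref{sec:inf} define the estimator and the intervals, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

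\medskip\noindent\textit{Notation.}
We write $\|\cdot\|$ for the $L_2(P_\X)$ norm, $\|\cdot\|_\infty$ for the supremum over all arguments, and $|dg|$ for the variation measure of a right-continuous function of time. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed quantities $\G,K_t,\beta,c_0,C_1,H$ introduced below. They never depend on $n$, $J$, $m$ or the nuisance errors.

\section{Methodological Framework}\label{sec:method}

\subsection{Identification and Pseudo-Outcomes}

We rescale time so that the evaluation window is $[0,1]$. Events and censoring may occur at or before time $0$. A subject has covariates $\X\in[0,1]^d$, treatment $W\in\{0,1\}$, potential event times $T^0,T^1$ and a censoring time $T^{\rm c}$. With $T=T^W$ and $U=T\wedge T^{\rm c}$, the training sample consists of $n$ independent copies of $(\X,W,U,\I(T\le T^{\rm c}))$. Let
\begin{gather*}
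S^w(\x;t)=\mathbb P(T^w>t\mid\X=\x),\qquad
G^w(\x;t)=\mathbb P(T^{\rm c}>t\mid\X=\x,W=w),\\
e^w(\x)=\mathbb P(W=w\mid\X=\x),\qquad \tau_0=S^1-S^0 .
\end{gather*}

\begin{assumption}[Identification and Positivity]\label{as:causal}
For $w\in\{0,1\}$, we have $(T^0,T^1)\perp W\mid\X$ and $T^{\rm c}\perp T^w\mid(\X,W=w)$. Moreover $e^w\ge c_0$ and $G^w(\cdot;1)\ge c_0$ for a fixed $c_0\in(0,1/4]$.
\end{assumption}

The nuisance estimates $\wh\eta=(\wh S^w,\wh G^w,\wh e^w)_{w=0,1}$ come from an independent sample. We condition on that sample throughout.

\begin{assumption}[Nuisance Errors]\label{as:nuis}
For some $r_S,r_G,r_e\in[0,1]$ and both $w$,
\[
\|\wh S^w-S^w\|_\infty\le r_S,\qquad \|\wh G^w-G^w\|_\infty\le r_G,\qquad \|\wh e^w-e^w\|_\infty\le r_e,
\]
with time restricted to $[0,1]$. The fitted curves are right-continuous and nonincreasing, with $\wh S^w\in[0,1]$ and $\wh G^w,\wh e^w\in[c_0,1]$.
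\end{assumption}

The shape requirements cost nothing, since clipping, running infima and right limits do not increase the errors. We abbreviate
\[
a=r_S\wedge r_G,\qquad \omega=r_e\vee r_G,\qquad \mathcal E=r_S\vee\omega .
\]
The next condition is imposed only where stated.

\begin{assumption}[Bounded Hazards]\label{as:haz}
For a fixed $H>0$, each $F\in\{S^w,G^w,\wh S^w,\wh G^w\}$ satisfies $F(\x;t)\ge e^{-H(t-u)}F(\x;u)$ for all $\x$ and $0\le u\le t\le1$.
\end{assumption}

Fix an arm $w$, and suppress $w$ and $\X$ in the nuisance functions. Put
\[
\iota=\frac{\I(W=w)}{\wh e},\qquad
A(t)=\frac{\iota\,\I(U>t)}{\wh G(t)},\qquad
V(t)=\frac{\iota\,\I(0<U\le t,\ T\le T^{\rm c})}{\wh G(U-)} .
\]
For $u\le t$ let $k(u,t)=\wh S(t)/\wh S(u)$, with $0/0=1$. The pseudo-outcome is $\wh\varphi=\wh\varphi^1-\wh\varphi^0$, where
\begin{equation}\label{eq:pseudo}
\wh\varphi^w(t)=
\begin{cases}
(1-\iota)\wh S(t)+A(0)-V(t), & r_G\le r_S,\\[2pt]
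\wh S(t)+A(t)-k(0,t)A(0)-\int_{(0,t]}k(u,t)\,d(A+V)(u), & r_G>r_S .
\end{cases}
\end{equation}
These are the inverse-weighted and augmented censoring transformations \citep{rr,rubin}, started at time $0$ so that only nuisance values inside the window are needed.

\subsection{Functional Class of the CATE}

The $\gamma$-H\"older norm of a function on a cube is the sum of the supremum norms of its derivatives up to order $\lceil\gamma\rceil-1$, plus the H\"older seminorms of exponent $\gamma-\lceil\gamma\rceil+1$ of the top-order derivatives. The following classes are those of \citet{sh} and \citet{ghosal}.

\begin{definition}[Compositional Class]
The class $\G=\G(q,\mathbf d,\mathbf d^*,\boldsymbol\gamma,\mathcal K)$ contains all functions $\mathbf g^{(q)}\circ\dots\circ\mathbf g^{(0)}$ on $[0,1]^d$ of the following form. The map $\mathbf g^{(i)}$ sends $\mathcal I_i^{d_i}$ to $\mathcal I_{i+1}^{d_{i+1}}$, for some compact intervals $\mathcal I_i\subseteq[-\mathcal K,\mathcal K]$ with $\mathcal I_0\supseteq[0,1]$, where $d_0=d$ and $d_{q+1}=1$. Each of its components depends on at most $d_i^*$ inputs and has $\gamma_i$-H\"older norm at most $\mathcal K$.
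\end{definition}

\begin{assumption}[Regularity of the CATE]\label{as:class}
We have $\tau_0=\tanh\circ\psi_0$, with $\psi_0(\cdot;t)\in\G$ for every $t$. For fixed $K_t>0$ and $\beta\in(0,1]$, and all $\x,t,t'$,
\[
|\psi_0(\x;t)|+|\partial_t\psi_0(\x;t)|\le K_t,\qquad
|\partial_t\psi_0(\x;t)-\partial_t\psi_0(\x;t')|\le K_t|t-t'|^\beta .
\]
\end{assumption}

Define
\[
\gamma_i^*=\gamma_i\prod_{l>i}(\gamma_l\wedge1),\qquad
\kappa=\max_i\frac{d_i^*}{\gamma_i^*},\qquad c=\frac2{2+\kappa},\qquad s=1+\beta .
\]
Thus $c$ is the exponent $c_{\rm eff}$ of \citet{ghosal}. We call $\G$ \emph{nondegenerate} if $\mathcal K\ge2$ and some index $i$ attaining $\kappa$ satisfies $d_i^*\le\min_{l\le i}d_l$. A condition of this kind is already needed for the regression lower bound in \citet[Theorem~3]{sh}.

Let $\mathcal P$ be the set of pairs $(P,\wh\eta)$ satisfying Assumptions~\ref{as:causal}, \ref{as:nuis} and~\ref{as:class}. Let $\mathcal P_H$ be the subset that also satisfies Assumption~\ref{as:haz}. The law of $\X$ is arbitrary in both.

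\subsection{Hierarchical Spline and Network Architecture}\label{sec:arch}

\paragraph{Temporal representation.}
Let $0=t_1<\dots<t_J=1$ and $\Delta_j=t_{j+1}-t_j$. Except in Section~\ref{sec:inf} and Theorem~\ref{thm:any}, the grid is quasi-uniform: $C_1^{-1}\le J\Delta_j\le C_1$.

Starting from $(0,1]$, split every block of two or more grid intervals into two blocks whose numbers of intervals differ by at most one. A block $I=(t_-,t_+]$ that is split, at $t_*$ say, is called a \emph{node}. Its \emph{scale} is $h_I=2^{-\mathrm{depth}(I)}\in[1/J,1]$. Both of its parts have length of order $h_I$. Let $B_I$ be the hat function that vanishes outside $I$ and equals one at $t_*$, and set
\[
\langle g\rangle_I=g(t_*)-\frac{t_+-t_*}{t_+-t_-}g(t_-)-\frac{t_*-t_-}{t_+-t_-}g(t_+),\qquad
\varpi_I=\int (B_I')^2\asymp h_I^{-1}.
\]
Add two \emph{initial nodes} with $h_I=\varpi_I=1$. Their basis functions are $1$ and $t$, and their coefficients are $g(0)$ and $g(1)-g(0)$. This is the Faber--Schauder basis of the grid. We have $g=\sum_I\langle g\rangle_IB_I$ at the grid points, and the derivatives $B_I'$ are orthogonal. Therefore
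\begin{equation}\label{eq:parseval}
g(0)^2+|g|_\Delta^2=\sum_I\varpi_I\langle g\rangle_I^2,
\qquad\text{where}\quad
|g|_\Delta^2=\sum_{j<J}\frac{\{g(t_{j+1})-g(t_j)\}^2}{\Delta_j}.
\end{equation}

Write $\theta_I(\x)=\langle\tau_0(\x;\cdot)\rangle_I$. Subtracting a tangent line shows that $\|\theta_I\|_\infty\le K'h_I^s$, for a constant $K'\ge4$ determined by $K_t$ and $C_1$. Let $\widetilde\theta_I=0$ if $h_I^s\le r_S$, and $\widetilde\theta_I=\langle\wh S^1-\wh S^0\rangle_I$ otherwise. In both cases
\begin{equation}\label{eq:center}
\|\theta_I-\widetilde\theta_I\|_\infty\le\eps_{0,I}:=K'(h_I^s\wedge r_S).
\end{equation}

\paragraph{Coefficient networks.}
Every $\theta_I$ belongs to
$\Theta=\{\sum_{k=1}^3u_k\tanh\circ g_k:\ |u_k|\le1,\ g_k\in\G\}$.
For $1/(2K'n)\le\eps\le K'$, let $\mathcal F_\eps$ be a finite $\eps$-cover of $\Theta$ in the supremum norm with
\begin{equation}\label{eq:sieve}
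\log|\mathcal F_\eps|\le C(n/N)\eps^{-\kappa}.
\end{equation}
Lemma~\ref{lem:sieve} provides two choices. Sparse ReLU networks with rounded parameters, used in place of the $g_k$, give $N=n/\log^3n$. Minimal covers give $N=n$, and we use them to identify the minimax risk without logarithms. We take $n$ large enough that $1\le N\le n$.

Each node has a variance parameter $v_I\in[h_I,1]$, which equals $h_I$ unless stated otherwise. Put $\eps_l=2^{-l}\eps_{0,I}$, and let $l^*$ be the least $l\ge0$ with $\eps_l\le(v_I/N)^{c/2}$. The class $\mathcal C_I$ consists of all outputs $f^{(l^*)}$ of the recursion
\begin{equation}\label{eq:cascade}
f^{(0)}=\widetilde\theta_I,\qquad
f^{(l)}=f^{(l-1)}+\operatorname{clip}_{3\eps_l}\bigl(f_l-f^{(l-1)}\bigr),\qquad f_l\in\mathcal F_{\eps_l},
\end{equation}
where $\operatorname{clip}_u$ truncates to $[-u,u]$. Larger networks are thus allowed to make only smaller corrections. This limits their response to noise that is concentrated on a few patients.

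\section{Estimation}\label{sec:est}

The estimator $\wh\tau(\x;t)=\sum_I\wh\theta_I(\x)B_I(t)$ approximately minimizes
\begin{equation}\label{eq:loss}
L_n(\tau)=\frac1n\sum_{i=1}^n\Bigl[\{\wh\varphi_i(0)-\tau(\X_i;0)\}^2+|\wh\varphi_i-\tau(\X_i;\cdot)|_\Delta^2\Bigr]
\end{equation}
over expansions with $\wh\theta_I\in\mathcal C_I$ for every node. Let $\opt=\E\{L_n(\wh\tau)-\min L_n\}$. By \eqref{eq:parseval}, the problem separates into least squares regressions of $\langle\wh\varphi\rangle_I$ on $\X$. If $o_I$ is the expected optimization gap of the regression at node $I$, then $\opt=\sum_I\varpi_Io_I$.

One may always take $r_S=1$. The estimator then uses no knowledge of the nuisance errors, and the upper bounds in Table~\ref{tab} still hold.

Following \citet{ghosal}, we measure accuracy by
\begin{align*}
R_J&=\frac1J\sum_{j\le J}\E\|(\wh\tau-\tau_0)(\cdot;t_j)\|^2,\\
R_{\Delta,J}&=\frac1{J-1}\sum_{j<J}\E\left\|\frac{(\wh\tau-\tau_0)(\cdot;t_{j+1})-(\wh\tau-\tau_0)(\cdot;t_j)}{\Delta_j}\right\|^2 .
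\end{align*}
On a quasi-uniform grid, $R_{\Delta,J}\asymp\E\int|(\wh\tau-\tau_0)(\x;\cdot)|_\Delta^2\,dP_\X(\x)$. For a model $\mathcal Q$, the minimax risk is
\[
\mathfrak R(\mathcal Q)=\inf_{\wh\tau}\ \sup_{(P,\wh\eta)\in\mathcal Q}R_{\Delta,J}.
\]
The infimum is over all estimators based on the training sample and $\wh\eta$.

\section{Inference for Temporal Contrasts}\label{sec:inf}

For arbitrary evaluation times we use a \emph{dyadic version} of the learner. Its nodes are the two initial nodes and all dyadic subintervals of $(0,1]$, each split at its midpoint. We take $r_S=1$ and fit each coefficient by exact least squares over $\mathcal C_I$. At all sufficiently small scales $l^*=0$ and $\wh\theta_I=0$, so only finitely many regressions are run.

For $t<t'$, define
\[
\varrho^2(t,t')=\bigl\{(t'-t)\vee N^{-c/(2s-c)}\bigr\}^{c-2}N^{-c}+\omega^2\log^2(e/\omega).
\]
The first term never exceeds $N^{-\alpha_1}$. For a slowly growing $M_n$, such as $\log n$, we report
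\begin{equation}\label{eq:ci}
\wh\tau(\x;t')-\wh\tau(\x;t)\ \pm\ M_n(t'-t)\varrho(t,t').
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

The sampling error is described by
\begin{align}
\rho_n&=\max_{1/J\le h\le1}\ \frac1{h^2}\min\Bigl\{h^{2s},\,r_S^2,\,\Bigl(\frac hn\Bigr)^c\Bigr\},\label{eq:rho}\\
\rho_n^+&=\max_{1/J\le h\le p\le1}\ \frac p{h^2}\min\Bigl\{h^{2s},\,r_S^2,\,\Bigl(\frac h{np^2}\Bigr)^c\Bigr\}.\label{eq:rhoplus}
\end{align}
The three entries in each minimum bound the squared error of a coefficient at time scale $h$. They come from temporal smoothness, the fitted survival curves and the training data, respectively. The parameter $p$ is the fraction of patients who account for the events in a window of length $h$. About $np$ subjects are then relevant, each with variance $h/p$. Under bounded hazards the worst case is $p=1$.

For the nuisance error, let $\Gamma(u)=Ju\wedge u^{\beta/s}$ and $z=\Gamma(\omega r_S)$, and define
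\[
\nu=a^2+(z\wedge\omega)^2,\qquad \nu^+=a\,\Gamma(a)+z\,(z\wedge\omega).
\]
Finally, let $\ell_n=\log n$ in the two boundary cases $c=1/2$ and $\alpha_1=1/2$, and let $\ell_n=1$ otherwise.

\begin{theorem}[Non-Asymptotic Risk Bounds]\label{thm:upper}
The estimator of Section~\ref{sec:est} satisfies the following bounds for every $J\ge2$.
\begin{enumerate}[(i)]
\item On $\mathcal P$, $\ R_J\lesssim\opt+N^{-c}+a^2+\{\omega r_S\log(e/r_S)\}^2$.
\item On $\mathcal P$, $\ R_{\Delta,J}\lesssim\opt+\ell_n\rho_N^++\nu^+$.
\item On $\mathcal P_H$, $\ R_{\Delta,J}\lesssim\opt+\rho_N+\nu$.
\end{enumerate}
\end{theorem}

By part~(i), the gain for contrasts costs no accuracy in levels. Using networks in place of minimal covers multiplies the sampling terms by at most $\log^{3c}n$. The next theorem shows that the contrast bounds are sharp.

\begin{theorem}[Minimax Contrast Risk]\label{thm:minimax}
The following hold uniformly over $J\ge2$ and $r_S,r_G,r_e\in[0,1]$.
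\begin{enumerate}[(i)]
\item For every nondegenerate $\G$, $\ \mathfrak R(\mathcal P_H)\asymp\rho_n+\nu$.
\item For every nondegenerate $\G$, $\ \rho_n+\nu^+\lesssim\mathfrak R(\mathcal P)\lesssim\ell_n\rho_n^++\nu^+$.
\item For every $c\in(0,1)$ there is a nondegenerate class $\G$ with exponent $c$, depending only on $c$, for which $\mathfrak R(\mathcal P)\gtrsim\rho_n^++\nu^+$.
\end{enumerate}
\end{theorem}

The lower bounds $\rho_n$ and $\rho_n^+$ already hold in uncensored randomized trials with uniform covariates. When $c\le1/2$ we have $\rho_n^+=\rho_n$, so the two sides of~(ii) agree for every class, up to $\ell_n$. On fine grids the rates take the following explicit form.

\begin{corollary}[Optimal Exponents]\label{cor:rates}
With the exponents in \eqref{eq:alphas},
\[
\rho_n\le n^{-\alpha_1},\qquad \rho_n^+\le n^{-(\alpha_1\wedge\alpha_2)},\qquad
\nu\le2\omega^2,\qquad \nu^+\le2\omega^{(1+2\beta)/(1+\beta)}.
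\]
The first two bounds are equalities if $J\ge n^{c/(2s-c)}$ and $r_S\ge n^{-sc/(2s+c)}$. The last two are sharp up to the factor $2$ if $r_S=r_G=r_e$ and $J\ge\omega^{-1/s}$. Moreover,
\[
\alpha_2<\alpha_1\iff\alpha_1>\frac12\iff c>\frac{2+2\beta}{1+4\beta}.
\]
\end{corollary}

In particular, if $c\le4/5$ or $\beta\le1/2$, then $\alpha_1$ is the optimal exponent for every nondegenerate class, even without bounded hazards.

The survival and censoring errors enter $\nu$ through their minimum $a$ as well as their product. This agrees with the observation of \citet{ying} that the usual product bound does not apply to continuous-time remainders. The function $\Gamma$ measures how much these errors are magnified in passing from levels to contrasts.

\begin{theorem}[Arbitrary Evaluation Times]\label{thm:any}
Consider the dyadic version, with either choice of covers.
\begin{enumerate}[(i)]
\item Let the grid be arbitrary, subject to every interval of length $1/m$ containing at most $C_1J/m$ grid points, where $1\le m\le J$. With $v_I=h_I\vee m^{-1}$, on $\mathcal P$,
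\[
R_{\Delta,J}\lesssim m^{-\bar c\beta/s}\bigl\{m^2(n^{-c}\log^3n+\omega^2)+m^{-2\beta}\bigr\}.
\]
\item With $v_I=h_I$, on $\mathcal P_H$ and for all $0\le t<t'\le1$,
\[
\E\|(\wh\tau-\tau_0)(\cdot;t')-(\wh\tau-\tau_0)(\cdot;t)\|^2\lesssim(t'-t)^2\varrho^2(t,t').
\]
For each such pair, the interval \eqref{eq:ci} has coverage at least $1-1/M_n$ at every $\x$ outside a set of $P_\X$-measure at most $C/M_n$.
\end{enumerate}
\end{theorem}

The Gram condition in Theorem~5.5 of \citet{ghosal} implies that each spline support contains $O(J/m)$ grid points, as shown in their proof. Part~(i) therefore covers all of their grids, and improves \eqref{eq:old} by the factor $m^{-\bar c\beta/s}$.

Their Wald intervals for temporal contrasts are also valid at profiles outside a set of vanishing measure. By the proof of their Proposition~5.10, the standard error exceeds $(t'-t)m^{-\beta}$ in order. There $m$ grows polynomially, $m^{-2s}\gtrsim n^{-c}$, and the nuisance errors are of order at most $m^{-s}$. In that regime \eqref{eq:ci}, with $M_n=\log n$, is shorter by a power of $n$. It also needs no hypothesis on the bias or the H\'ajek projection of a network fit. On the other hand, it is conservative, and it requires bounded hazards and a bound on $\omega$.

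\section{Discussion}\label{sec:disc}

Contrasts can be estimated at a faster rate than the one implied by optimal estimation of levels. The gain comes from the bounded variation of the pseudo-outcomes, and we obtain it by fitting each time scale to its own accuracy. With bounded hazards the resulting rate is minimax for every nondegenerate class. Without them it is the best rate that can be stated in terms of $c$ and $\beta$, apart from one logarithm in two boundary cases.

Some questions remain. When $\rho_n^+$ is of larger order than $\rho_n$, we have not determined which individual classes have the slower rate in $\mathcal P$. Our tuning uses the smoothness parameters, and we give no efficient algorithm for minimizing \eqref{eq:loss}. We prove no normal limit. Finally, the comparison with \citet{ghosal} is between guarantees; we have not bounded the risk of their particular estimator from below beyond the minimax bound.

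\appendix
\section{Proofs of Main Results}

We first establish three lemmas, concerning the pseudo-outcomes, the covers, and the regression at a single node.

\begin{lemma}[Variation and Bias]\label{lem:pseudo}
On $\mathcal P$, we have $\sup_t|\wh\varphi(t)|+|d\wh\varphi|(0,1]\le C$. There are measures $\mu_\x$ on $(0,1]$ of mass at most $C$, and a decomposition $\E\{\wh\varphi(t)\mid\X=\x\}-\tau_0(\x;t)=b_1(\x;t)+b_2(\x;t)$, such that
\begin{gather*}
\E(|d\wh\varphi|\mid\X=\x)\le\mu_\x,\qquad |db_1(\x;\cdot)|\le\omega\mu_\x,\qquad |db_2(\x;\cdot)|\le a\mu_\x,\\
\|b_1\|_\infty\le C\omega r_S,\qquad \|b_2\|_\infty\le Ca .
\end{gather*}
On $\mathcal P_H$, $\mu_\x$ can be taken to be $C$ times Lebesgue measure.
\end{lemma}

\begin{proof}
It suffices to treat one arm, conditionally on $\X=\x$. Put $\bar Q=e/\wh e$, $Q=\bar QG/\wh G$ and $D=S-\wh S$. Then
\[
|\bar Q-1|\lesssim r_e,\qquad |Q-\bar Q|\lesssim r_G,\qquad |D|\le r_S,\qquad |dQ|\lesssim|dG|+|d\wh G| .
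\]
Assumption~\ref{as:causal} gives $\E A=QS$ and $\E\,dV(u)=-Q(u-)\,dS(u)$. By the product rule, $\E\,d(A+V)=S\,dQ$.

In the first case of \eqref{eq:pseudo}, the bias is therefore the sum of
\[
b_1=(\bar Q-1)D,\qquad b_2(t)=\{Q(0)-\bar Q\}S(0)+\int_{(0,t]}\{Q(u-)-\bar Q\}\,dS(u).
\]
In the second case the mean is $\wh S(t)+Q(t)S(t)-k(0,t)Q(0)S(0)-\int_{(0,t]}k(u,t)S(u)\,dQ(u)$. Substitute $S=\wh S+D$ and use $k(u,t)\wh S(u)=\wh S(t)$. The terms containing both $Q$ and $\wh S(t)$ cancel, and the bias is the sum of
\[
b_1=(Q-1)D,\qquad b_2(t)=-k(0,t)Q(0)D(0)-\int_{(0,t]}k(u,t)D(u)\,dQ(u).
\]
The supremum bounds follow. In both cases $|db_1|\lesssim\omega(|dD|+|dQ|)$, where the second case uses $r_S<r_G\le\omega$.

The function $k(u,\cdot)$ is nonincreasing, with $k(u,u)=1$ and $k\ge0$. Hence, for a finite signed measure $\lambda$ on $[0,1]$, the variation of $t\mapsto\int_{[0,t]}k(u,t)\,d\lambda(u)$ on an interval $I\subseteq(0,1]$ is at most
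\[
|\lambda|(I)+\int|dk(u,\cdot)|\bigl(I\cap(u,1]\bigr)\,d|\lambda|(u).
\]
The second term is a measure in $I$ of mass at most $|\lambda|[0,1]$. Under Assumption~\ref{as:haz} it is at most $H|I|\,|\lambda|[0,1]$. Apply this bound to $b_2$, and to \eqref{eq:pseudo}, noting that
\[
|dA|(I)+|dV|(I)\lesssim\I(W=w,\,U\in I)+|d\wh G|(I).
\]
This proves the remaining bounds on $\mathcal P$, with $\mu_\x$ a multiple of the sum of the measures that have appeared. Under Assumption~\ref{as:haz} all four curves are $H$-Lipschitz and $\mathbb P(U\in I\mid\X,W)\le2H|I|$. Each of these measures then has a bounded density.
\end{proof}

For a non-initial node, $|\langle g\rangle_I|\le2\|g\|_\infty\wedge|dg|(I)$. For the initial nodes, read $\mu_\x(I)$ as $1$. With $\sigma_I^2(\x)=\operatorname{Var}(\langle\wh\varphi\rangle_I\mid\X=\x)$, the lemma gives
\begin{equation}\label{eq:node}
\sigma_I^2(\x)\lesssim\mu_\x(I),\quad
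|\langle b_1\rangle_I|\lesssim\omega\{r_S\wedge\mu_\x(I)\},\quad
|\langle b_2\rangle_I|\lesssim a\mu_\x(I),\quad
\sum_{I:h_I=h}\mu_\x(I)\lesssim1 .
\end{equation}

\begin{lemma}[Covers]\label{lem:sieve}
Covers satisfying \eqref{eq:sieve} exist with $N=n$. With $N=n/\log^3n$, they can be formed from functions $\sum_{k\le3}u_k\tanh\circ f_k$ in which the $f_k$ are sparse ReLU networks.
\end{lemma}

\begin{proof}
Combining $\eps/6$-covers of $\G$ and of $[-1,1]$ gives an $\eps$-cover of $\Theta$. It therefore suffices to cover $\G$.

Extend each component of $\mathbf g^{(i)}$ to $[-\mathcal K,\mathcal K]^{d_i^*}$ with H\"older norm at most $C$. This is possible by Whitney's extension theorem, whose constant does not depend on the original domain \citep[Chapter~VI, Theorem~4]{stein}. This H\"older ball has a $\delta_i$-cover of log-cardinality $O(\delta_i^{-d_i^*/\gamma_i})$ \citep[Theorem~2.7.1]{vw}. There are boundedly many choices of active inputs. Replace each component by an element of the cover, clipped to $[-\mathcal K,\mathcal K]$. The uniform error $E_i$ after layer $i$ satisfies $E_i\le CE_{i-1}^{\gamma_i\wedge1}+\delta_i$, so $E_q\lesssim\sum_i\delta_i^{\gamma_i^*/\gamma_i}$. Taking $\delta_i=(\eps/C)^{\gamma_i/\gamma_i^*}$ gives log-cardinality $O(\eps^{-\kappa})$.

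For networks we use two results of \citet{sh}. The proof of his Theorem~1 shows that every $g\in\G$ is within uniform distance $O(n_*^{-c/2})$ of a ReLU network with depth $L=O(\log n_*)$, widths $p_l=O(n_*^{1-c})$, and $s_*=O(n_*^{1-c}\log n_*)$ nonzero parameters in $[-1,1]$. By his Lemma~5, rounding the parameters gives a $\delta$-cover of these networks of log-cardinality at most
\[
(s_*+1)\log\Bigl\{2\delta^{-1}(L+1)\prod_l(p_l+1)^2\Bigr\}.
\]
Take $\delta=\eps/12$, and let $n_*$ be a large multiple of $\eps^{-2/c}$. Then $n_*^{1-c}\asymp\eps^{-\kappa}$ and $\log n_*\lesssim\log n$, so the log-cardinality is $O(\eps^{-\kappa}\log^3n)$.
\end{proof}

For $0<v\le1$, define
\[
\Psi(v,\eps)=\max_{v\le p\le1}p\min\Bigl\{\eps^2,\Bigl(\frac v{Np^2}\Bigr)^c\Bigr\}.
\]
The function $p\eps^2$ increases in $p$, while $p^{1-2c}$ decreases exactly when $\kappa<2$. Comparing the endpoints with the crossing point gives
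\begin{equation}\label{eq:psi}
\Psi(v,\eps)=
\begin{cases}
\min\{\eps^2,\ (v/N)^c\},&\kappa\ge2,\\
\min\{\eps^2,\ (v/N)^{1/2}\eps^{1-\kappa/2},\ v^{1-c}N^{-c}\},&\kappa<2 .
\end{cases}
\end{equation}
In particular $\Psi(v,\eps)\le v^{\bar c}N^{-c}$. Let $\Lambda_v=\log(e/v)\wedge\log n$ if $\kappa=2$, and $\Lambda_v=1$ otherwise.

\begin{lemma}[Regression at One Node]\label{lem:node}
Fix a node and drop its subscript. Write $\langle\wh\varphi\rangle=\theta(\X)+b(\X)+\xi$ with $\E(\xi\mid\X)=0$. Put $\bar\sigma^2=\E\xi^2$ and $\Upsilon(y)=|y|(|y|\wedge\eps_0)$. Then $\mathcal R=\E\|\wh\theta-\theta\|^2$ satisfies $\mathcal R\le16\eps_0^2$ and
\[
\mathcal R\lesssim o+\bigl[\eps_0^2\wedge\E\Upsilon\{b(\X)\}\bigr]+\mathcal V,
\qquad
\mathcal V=\Lambda_v\Bigl(1+\frac{\bar\sigma^2}v\Bigr)\Psi(v,\eps_0).
\]
If $\sup_\x\sigma^2(\x)\lesssim v$, the same bound holds with $\mathcal V=\eps_0^2\wedge(v/N)^c$.
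\end{lemma}

\begin{proof}
Let $\delta=(v/N)^{c/2}$, so that $\delta^{2+\kappa}=v/N$ and $\eps_0^2\wedge\delta^2\le\Psi(v,\eps_0)$. By \eqref{eq:center} and \eqref{eq:cascade}, every member of $\mathcal C$ is within $4\eps_0$ of $\theta$. This proves the first claim, and the whole lemma when $l^*=0$.

Assume now that $l^*\ge1$. Then $\delta<\eps_0\le K'v$ and $\delta/2<\eps_{l^*}\le\delta$. Also $\delta^{1+\kappa}>1/(K'N)$, so all the $\eps_l$ lie in the range of \eqref{eq:sieve} and $l^*\lesssim\log n$. Put $\mathsf H_l=\eps_l^{-\kappa}/N$. The number of tuples $(f_1,\dots,f_l)$ has logarithm $O(n\mathsf H_l)$, and
\begin{equation}\label{eq:H}
\mathsf H_l\le\mathsf H_{l^*}\asymp\delta^2/v\lesssim v .
\end{equation}

Choose $f_l^*\in\mathcal F_{\eps_l}$ within $\eps_l$ of $\theta$, and let $f_0^*=\widetilde\theta$. Since $|f_l^*-f_{l-1}^*|\le3\eps_l$, the clipping is inactive for this tuple, and its $l$th iterate is $f_l^*$. For a general tuple put $g_l=f^{(l)}-f_l^*$ and $g=g_{l^*}$. Then
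\[
g_0=0,\qquad|g_l-g_{l-1}|\le6\eps_l,\qquad|g-g_l|\le6\eps_l,\qquad|g_l|\le6\eps_0 .
\]

Write $P_n$ and $P$ for sample and population averages. Let $\mathcal Z$ be a finite family of centered variables with $\lambda|Z|\le1$, where $\lambda>0$. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $\E\exp\{n\lambda(P_nZ-\lambda PZ^2)\}\le1$. By Jensen's inequality,
\begin{equation}\label{eq:max}
\E\max_{Z\in\mathcal Z}(P_nZ-\lambda PZ^2)\le\frac{\log|\mathcal Z|}{n\lambda}.
\end{equation}

\emph{Step 1: reduction to the noise term.}
Let $\wh g=\wh\theta-f_{l^*}^*$. Comparing the empirical losses of $\wh\theta$ and $f^*_{l^*}$ gives
\[
\E P_n\wh g^2\le o+2\E P_n\{(\xi+b+\theta-f^*_{l^*})\wh g\}.
\]
Pointwise, $2|(\theta-f^*_{l^*})g|\le g^2/4+4\delta^2$. Treating $|b|\le\eps_0$ and $|b|>\eps_0$ separately gives $2|bg|\le g^2/4+12\Upsilon(b)$. Next apply \eqref{eq:max} to $Z=Pg^2-g^2$ with $\lambda=1/(72\eps_0^2)$. Since $PZ^2\le36\eps_0^2Pg^2$, we obtain
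\[
\E\max_g\bigl(\tfrac12Pg^2-P_ng^2\bigr)\lesssim\eps_0^2\mathsf H_{l^*}\lesssim\delta^2 .
\]
Together these yield $\frac14\E P\wh g^2\le o+C\delta^2+12\E\Upsilon(b)+2\E P_n\xi\wh g$. Hence
\[
\mathcal R\lesssim o+\delta^2+\E\Upsilon(b)+\mathcal N,\qquad
\mathcal N=\E\max_g\bigl(P_n\xi g-\tfrac1{16}Pg^2\bigr).
\]
Because $\mathcal R\le16\eps_0^2$ and $\delta^2\le\mathcal V$, it remains to prove $\mathcal N\lesssim\mathcal V$.

\emph{Step 2: uniformly small variance.}
If $\sigma^2\lesssim v$, then $Z=\xi g$ satisfies $|Z|\lesssim v$ and $PZ^2\lesssim vPg^2$. Taking $\lambda=1/(Cv)$ in \eqref{eq:max} gives $\mathcal N\lesssim v\mathsf H_{l^*}\lesssim\delta^2$, as required.

\emph{Step 3: general variance.}
Let $\bar\eps=(Nv)^{-c/2}=\delta v^{-c}$, and let $k\le l^*$ be the least $l\ge0$ with $\eps_l\le\bar\eps$. Decompose $g=g_k+\sum_{l>k}(g_l-g_{l-1})$.

For $l>k$, the variable $Z=\xi(g_l-g_{l-1})$ satisfies $|Z|\lesssim\eps_l$ and $PZ^2\le36\bar\sigma^2\eps_l^2$. By \eqref{eq:H}, the choice $\lambda=(\mathsf H_l/v)^{1/2}/(C\eps_l)$ is admissible in \eqref{eq:max}. It gives
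\begin{equation}\label{eq:link}
\E\max P_n\xi(g_l-g_{l-1})\lesssim(1+\bar\sigma^2/v)\,\eps_l(v\mathsf H_l)^{1/2}.
\end{equation}
The term $g_k$ vanishes if $k=0$. Otherwise $P(\xi g_k)^2\le CPg^2+72\bar\sigma^2\eps_k^2$, and \eqref{eq:max} with a small constant $\lambda$ gives
\[
\E\max\bigl(P_n\xi g_k-\tfrac1{16}Pg^2\bigr)\lesssim\mathsf H_k+\bar\sigma^2\eps_k^2 .
\]
In this case $\eps_k\asymp\bar\eps$, so $\mathsf H_k\asymp v\eps_k^2$. The last bound thus has the order of the right side of \eqref{eq:link} at $l=k$. Consequently
\[
\mathcal N\lesssim\Bigl(1+\frac{\bar\sigma^2}v\Bigr)\sum_{l=k}^{l^*}p_l\eps_l^2,\qquad p_l=(v/N)^{1/2}\eps_l^{-1-\kappa/2}.
\]
For these $l$ we have $\delta/2<\eps_l\le\eps_0\wedge\bar\eps$. Therefore $v\le p_l\le2^{1+\kappa/2}$, and by definition $\eps_l^2=\{v/(Np_l^2)\}^c$. Taking $p=p_l\wedge1$ in the definition of $\Psi$ shows that each summand is $O(\Psi(v,\eps_0))$. The summands form a geometric progression, whose ratio differs from one unless $\kappa=2$. When $\kappa=2$, their number is at most $\{2+\log_2(\bar\eps/\delta)\}\wedge(l^*+1)\lesssim\Lambda_v$.
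\end{proof}

Below, $\mathcal R_I$ is the risk at node $I$ and $\sum_h$ runs over the scales. We use one elementary fact repeatedly. If $f$ is the minimum of boundedly many monomials in $h$ with fixed nonzero exponents, then $\sum_hf(h)\lesssim\max_hf(h)$, because the sum splits into geometric series. In particular,
\begin{equation}\label{eq:gamma}
\sum_{h\ge1/J}(h^\beta\wedge u/h)\lesssim\Gamma(u).
\end{equation}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
By \eqref{eq:parseval}, $R_{\Delta,J}\lesssim\sum_I\varpi_I\mathcal R_I$. We apply Lemma~\ref{lem:node} with $v_I=h_I$. The optimization terms sum to $\opt$. Since $\Upsilon(y+y')\le4\Upsilon(y)+4\Upsilon(y')$, the biases $b_1$ and $b_2$ can be treated separately. There are $O(1/h)$ nodes of scale $h$.

\emph{Part (iii).}
Here $\sigma_I^2\lesssim h_I$, so the noise terms contribute at most a multiple of
\[
\sum_hh^{-2}\min\{h^{2s},r_S^2,(h/N)^c\}\lesssim\rho_N .
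\]
The function $b_2$ is bounded by $Ca$ and is $Ca$-Lipschitz in time. By \eqref{eq:parseval} and $\Upsilon(y)\le y^2$, it contributes $O(a^2)$. In the same way $b_1$ contributes $O(\omega^2)$. The contribution of $b_1$ is also at most a multiple of $\sum_h(h^\beta\wedge\omega r_S/h)^2\lesssim z^2$. The bias terms thus total $O(\nu)$.

\emph{Part (ii).}
By \eqref{eq:node}, $\sum_{I:h_I=h}(1+\bar\sigma_I^2/h)\lesssim1/h$. The noise terms therefore contribute at most a multiple of $\sum_h\Lambda_hf(h)$, where $f(h)=h^{-2}\Psi(h,h^s\wedge r_S)\le\rho_N^+$. For $\kappa\ge2$, the exponents of $h$ in $f$ are $2\beta$, $-2$ and $c-2$. For $\kappa<2$, \eqref{eq:psi} gives
\begin{equation}\label{eq:five}
f(h)=\min\bigl\{h^{2\beta},\ r_S^2h^{-2},\ N^{-1/2}h^\zeta,\ N^{-1/2}r_S^{1-\kappa/2}h^{-3/2},\ N^{-c}h^{-1-c}\bigr\},
\end{equation}
where $\zeta=\{s(2-\kappa)-3\}/2$. Only $\zeta$ can vanish, and it does so exactly when $\alpha_1=1/2$. In that case the third entry can be the minimum only if $h^{2\beta}\ge N^{-1/2}$, which holds at $O(\log n)$ scales. In all cases $\sum_h\Lambda_hf(h)\lesssim\ell_n\rho_N^+$.

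For the bias, put $z_h=h^\beta\wedge\omega r_S/h$. By \eqref{eq:node},
\[
\Upsilon(\langle b_1\rangle_I)\lesssim\omega\mu_\x(I)\,hz_h,\qquad
\Upsilon(\langle b_2\rangle_I)\lesssim a\mu_\x(I)(a\wedge h^s).
\]
Summing over the nodes of scale $h$, with weights $\varpi_I\asymp1/h$, gives $O(\omega z_h)$ and $O\{a(h^\beta\wedge a/h)\}$. We also have $\eps_{0,I}^2\wedge\E\Upsilon(\langle b_1\rangle_I)\lesssim h^2z_h^2$, so the first contribution is $O(z_h^2)$ as well. By \eqref{eq:gamma}, the total over scales is $O(\nu^+)$.

\emph{Part (i).}
The hats of one scale have disjoint supports, each containing $O(Jh)$ grid points. By Minkowski's inequality, $R_J^{1/2}\lesssim\sum_h(h\sum_{I:h_I=h}\mathcal R_I)^{1/2}$. Lemma~\ref{lem:node} and \eqref{eq:node} give
\[
h\sum_{I:h_I=h}\mathcal R_I\lesssim h^2\opt+h^{\bar c}\log(e/h)N^{-c}+ha^2+\omega^2r_S(r_S\wedge h).
\]
Take square roots and sum, using $\sum_h\{r_S(r_S\wedge h)\}^{1/2}\lesssim r_S\log(e/r_S)$.\qed

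\medskip\noindent\textbf{Proof of Theorem~\ref{thm:minimax}.}
The upper bounds follow from Theorem~\ref{thm:upper} with $N=n$ and $\opt=0$. For the lower bounds it suffices to treat each summand separately, and we may assume that the summand is positive.

In all constructions $\X$ is uniform. Event mass not assigned to $[0,1]$ is placed at time $2$, and the remaining censoring mass at time $3$. The latent variables are drawn with the independences in Assumption~\ref{as:causal}. We first choose a small constant $c_1$, and then a constant $c_2$ that is small relative to $c_1$.

\emph{Step 1: temporal bumps.}
Fix $h\in[1/J,1]$, and let $\bar\Delta=\max_j\Delta_j\le C_1h$. Set $t^{(1)}=1$. Let $t^{(k+1)}$ be the largest grid point below $t^{(k)}-2h-\bar\Delta$, stopping when there is no such point in $[h,1]$. This yields $m$ points, with $1/h\lesssim m\le1/h$. Define
\[
\Xi_k(t)=\bigl[1-\{(t-t^{(k)})/h\}^2\bigr]_+^2,\qquad \mathcal T_k=[t^{(k)}-h,t^{(k)}+h]\cap[0,1].
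\]
Each $\Xi_k$ vanishes at $0$, and no grid interval meets two of the windows $\mathcal T_k$. The derivative $\Xi_k'$ is bounded by $2/h$ and is $O(h^{-2})$-Lipschitz, so its $\beta$-H\"older seminorm is $O(h^{-s})$. Hence $\sum_ku_k\Xi_k$ satisfies the temporal conditions of Assumption~\ref{as:class} whenever $\max_k|u_k|\le c_2h^s$. Also, $\Xi_k$ vanishes at a grid point within $h+\bar\Delta$ of $t^{(k)}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sep}
|\tanh(u\Xi_k)|_\Delta^2\ge\frac{\tanh^2u}{h+\bar\Delta}\gtrsim\frac{u^2}h,\qquad|u|\le1 .
\end{equation}

\emph{Step 2: sampling error.}
Let $h\le p\le1$ and $\eps^2=\min[h^{2s},r_S^2,\{h/(np^2)\}^c]$. Note that $\eps\le h\le p$. By a \emph{local family} we mean disjoint sets $\mathcal X_1,\dots,\mathcal X_R\subseteq[0,1]^d$ with $R\ge1/p$, together with functions $\Phi_{r,i}$ for $r\le R$ and $i\le M$, where $M\ge\eps^{-\kappa}$, such that for each $r$:
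\begin{enumerate}[(a)]
\item the $\Phi_{r,i}$ have disjoint supports in $\mathcal X_r$, with $|\Phi_{r,i}|\le1$ and $\int\Phi_{r,i}^2\asymp p/M$;
\item $u\sum_i\sigma_i\Phi_{r,i}\in\G$ for all $\sigma\in\{0,1\}^M$ and $0\le u\le c_2\eps$.
\end{enumerate}
We claim that a local family implies $\mathfrak R(\mathcal P)\gtrsim p\eps^2/h^2$, and the same bound for $\mathcal P_H$ when $p=1$.

Assign the windows to the sets cyclically, window $k$ going to $\mathcal X_{r(k)}$. Each set receives at most $\lceil m/R\rceil\le2p/h$ windows. Take $e^w=1/2$ and no censoring. Give $T^0$ the conditional density
\[
f_0(t\mid\x)=\frac{c_1}p\sum_k\I(\x\in\mathcal X_{r(k)},\ t\in\mathcal T_k)
\]
on $[0,1]$. Its mass is at most $4c_1\le1/4$. For $\sigma\in\{0,1\}^{mM}$, let $S^1=S^0+\tau_\sigma$, where
\[
\tau_\sigma(\x;t)=\tanh\Bigl\{c_2\eps\sum_{k,i}\sigma_{k,i}\,\Xi_k(t)\,\Phi_{r(k),i}(\x)\Bigr\}.
\]
At most one $k$ is active at each time, so Assumption~\ref{as:class} follows from (b) and Step~1. The derivative $\partial_t\tau_\sigma$ vanishes where $f_0$ does, and $|\partial_t\tau_\sigma|\le2c_2\eps/h\le c_1/2$. Thus $T^1$ has a density between $f_0/2$ and $3f_0/2$ on $[0,1]$, and mass at least $1/2$ at time $2$. When $p=1$, all hazards are at most $3c_1\le H$. The common estimates $\wh S^w=S^0$, $\wh G^w=1$ and $\wh e^w=1/2$ satisfy Assumption~\ref{as:nuis}, because $\eps\le r_S$.

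Suppose that $\sigma$ and $\sigma'$ differ only at $(k,i)$. The window $\mathcal T_k$ and the atom at $2$ give a one-observation $\chi^2$ divergence of at most
\[
Cc_2^2\eps^2\Bigl(\frac p{c_1h}+1\Bigr)\int\Phi_{r(k),i}^2
\le\frac{Cc_2^2}{c_1}\,\frac{\eps^{2+\kappa}p^2}h\le\frac{Cc_2^2}{c_1n}.
\]
For small $c_2$, the two sample laws are within total variation distance $1/2$.

Each bit $(k,i)$ affects the increments of $\tau_\sigma$ only for $\x$ in the support of $\Phi_{r(k),i}$ and grid intervals meeting $\mathcal T_k$. These sets of pairs are disjoint for different bits. By \eqref{eq:sep}, the two values of a bit are separated on its set by a squared distance $\gtrsim\eps^2p/(Mh)$. Assouad's argument \citep[Section~2.7]{tsybakov} applies the two-point bound to each bit under the uniform prior and adds the results. It gives a risk $\gtrsim mM\eps^2p/(Mh)\gtrsim p\eps^2/h^2$, which proves the claim.

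\emph{Step 3: a local family with $p=1$.}
We use the bumps from the proof of \citet[Theorem~3]{sh}. Let $i$ be the index in the definition of nondegeneracy, and put $M_0=\lceil\eps^{-1/\gamma_i^*}\rceil$ and $M=M_0^{d_i^*}\ge\eps^{-\kappa}$. Split $[0,1]^{d_i^*}$ into $M$ equal cubes. Let $\phi_1,\dots,\phi_M$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, supported in the interiors of these cubes.

Let the layers before $i$ pass on the first $d_i^*$ coordinates. Let layer $i$ output $C^{-1}M_0^{-\gamma_i}\sum_j\sigma_j\phi_j$, and let each later layer $l$ apply $y\mapsto y^{\gamma_l\wedge1}$. Set unused outputs to zero. For large $C$, all components have H\"older norm at most $2$ and values in $[0,1]$. The composition is a constant multiple of $M_0^{-\gamma_i^*}\sum_j\sigma_j\phi_j^{\gamma_i^*/\gamma_i}$, and $M_0^{-\gamma_i^*}\asymp\eps$. The last layer may be multiplied by any number in $[0,1]$. Hence $R=1$ and $\Phi_{1,j}=\phi_j^{\gamma_i^*/\gamma_i}$ form a local family. Maximizing over $h$ gives
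\[
\mathfrak R(\mathcal P)\ge\mathfrak R(\mathcal P_H)\gtrsim\rho_n .
\]

\emph{Step 4: one class with local families for all $p$.}
Given $c$, let $\gamma=1/\kappa$, $\bar\gamma=\gamma\vee1$ and $d=1+\lceil2\bar\gamma/\kappa\rceil$. Take $q=4$, a large $\mathcal K$, and
\[
\mathbf d=(d,2,2,2,2,1),\qquad\mathbf d^*=(d,1,2,1,2),\qquad
\boldsymbol\gamma=(d\bar\gamma,\bar\gamma,2\bar\gamma,\gamma,2\bar\gamma).
\]
Since $\bar\gamma(\gamma\wedge1)=\gamma$, the ratio $d_i^*/\gamma_i^*$ equals $\kappa$ for $i\le3$ and is at most $\kappa$ for $i=4$. The class is thus nondegenerate, with exponent $c$.

Write $\x=(x_1,\mathbf y)$. Split $[0,1]^{d-1}$ into $R\ge1/p$ cubes of side $\varsigma=1/\lceil p^{-1/(d-1)}\rceil$, with centers $\mathbf y_r$. Let $\mathcal X_r$ be the set on which $\mathbf y$ lies in cube $r$, and put $M=\lceil\eps^{-\kappa}\rceil$. Fix smooth functions $\phi,\chi:\mathbb R\to[0,1]$, where $\phi\not\equiv0$ is supported in $(1/2,1)$, $\chi=1$ on $(-\infty,1/16]$, and $\chi=0$ on $[1/8,\infty)$. Define
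\begin{gather*}
\phi_i(x)=\phi(Mx-i+1),\qquad
\chi_r(\mathbf y)=\frac1{2M}\chi\bigl(|\mathbf y-\mathbf y_r|_2^2/\varsigma^2\bigr),\\
\Phi_{r,i}(\x)=\phi_i\{x_1+\chi_r(\mathbf y)\}-\phi_i(x_1).
\end{gather*}
The function $\Phi_{r,i}$ vanishes unless $i-1<Mx_1<i$ and $|\mathbf y-\mathbf y_r|_2\le\varsigma/\sqrt8$. When $|\mathbf y-\mathbf y_r|_2\le\varsigma/4$, its two terms have disjoint supports in $x_1$. Hence $\int\Phi_{r,i}^2\asymp\varsigma^{d-1}/M\asymp p/M$, and (a) holds.

For (b), put $g=u\sum_i\sigma_i\phi_i$. Then $u\sum_i\sigma_i\Phi_{r,i}$ is the composition
\begin{align*}
\x&\mapsto(x_1,|\mathbf y-\mathbf y_r|_2^2)\mapsto(x_1,\chi_r)\mapsto(x_1,x_1+\chi_r)\\
&\mapsto\bigl(g(x_1),g(x_1+\chi_r)\bigr)\mapsto g(x_1+\chi_r)-g(x_1),
\end{align*}
with $\mathcal I_0,\dots,\mathcal I_5$ equal to $[0,1],[0,d],[0,d],[0,2d],[0,1],[-1,1]$. Layers $0$, $2$ and $4$ are polynomials with bounded coefficients. The $\gamma$-H\"older norm of $g$ is $O(uM^\gamma)=O(1)$. The nonlinear component of layer $1$ has $\bar\gamma$-H\"older norm at most a multiple of
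\[
M^{-1}\varsigma^{-2\bar\gamma}\lesssim\eps^\kappa p^{-2\bar\gamma/(d-1)}\le(\eps/p)^\kappa\le1 .
\]
So (b) holds for a $\mathcal K$ that depends only on $c$. Maximizing over $h$ and $p$ gives $\mathfrak R(\mathcal P)\gtrsim\rho_n^+$ for this class.

\emph{Step 5: a mixture bound for nuisance error.}
We use the random-cell device of \citet{rtlv} and \citet{bkw}. Let $\vartheta$ be random. Let $P_\vartheta$ and $\bar P$ be laws under which $\X$ is independent of all other variables, and which belong to the model with one common $\wh\eta$. Suppose that every $P_\vartheta$ has CATE zero, that $\bar P$ has CATE $\bar\tau(t)$, and that the observed-data law under $\bar P$ is the average of those under $P_\vartheta$. We claim that the minimax risk is then $\gtrsim|\bar\tau|_\Delta^2$.

Split $[0,1]^d$ into $2n^2$ cells of equal volume. Draw an independent $\vartheta$ for each cell, and use $P_\vartheta$ as the conditional law there. The resulting laws have CATE zero. They belong to the model, since the nuisance constraints are pointwise in $\x$. Given covariates that fall in distinct cells, an event of probability at least $3/4$, the mixture of their sample laws agrees with the sample law under $\bar P$. The total variation distance is thus at most $1/4$, and the two-point bound proves the claim.

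\emph{Step 6: the terms involving $z$.}
Let $h=J^{-1}\vee(\omega r_S)^{1/s}$, so that $\omega r_S/h=z$. Take $0<u\le\omega r_S$ and an integer $1\le m'\le m$ with $m'u\le\omega$. Put $r=\omega/4$, let $\vartheta$ be uniform on $\{-1,1\}$, and define
\[
\bar\tau=\tanh\Bigl(c_2u\sum_{k\le m'}\Xi_k\Bigr),\qquad
F(t)=1-\frac1r\int_0^t|\bar\tau'|,\qquad
S_\vartheta^0=S_\vartheta^1=F+\frac{\vartheta\bar\tau}{2r}.
\]
Since $u\le h^s$ and $\G$ contains the constants in $[0,1]$, the function $\bar\tau$ satisfies Assumption~\ref{as:class}. The curves $S^w_\vartheta$ are nonincreasing and start at one. They stay above $1/2$, because $\int|\bar\tau'|\le2c_2\omega$. They lie within $2c_2u/\omega\le r_S$ of $\wh S^w=F$.

Let $\pi_\vartheta^w=\{1+(2w-1)\vartheta r\}/2$. If $\omega=r_e$, take $e^w=\pi^w_\vartheta$, $\wh e^w=1/2$ and $G^w=\wh G^w=1$. Otherwise take $e^w=\wh e^w=1/2$, $G^w\equiv\pi_\vartheta^w$ and $\wh G^w\equiv1/2$ on $[0,1]$, so that censoring has an atom at $0$. In either case,
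\[
\E_\vartheta\pi_\vartheta^w=\tfrac12,\qquad
\E_\vartheta(\pi_\vartheta^wS_\vartheta^w)=\tfrac12\bar S^w,\qquad\text{where }\ \bar S^w=F+\frac{2w-1}2\bar\tau .
\]
The averaged observed-data law therefore has survival curves $\bar S^w$, propensity $\wh e^w$ and censoring curves $\wh G^w$. Its CATE is $\bar\tau$, and each $\bar S^w$ is a convex combination of $S^w_{\pm1}$. Step~5 and \eqref{eq:sep} give a risk $\gtrsim m'u^2/h$.

For $\mathcal P$, choose $u=\omega r_S$ and $m'=m\wedge\lfloor1/r_S\rfloor$. Then $m'u^2/h\gtrsim z^2\wedge\omega z$. For $\mathcal P_H$, choose $u=\omega(r_S\wedge h)$ and $m'=m$. All hazards are then at most $Cc_2u/(\omega h)\le Cc_2\le H$, and $m'u^2/h\gtrsim(z\wedge\omega)^2$.

\emph{Step 7: the terms involving $a$.}
This construction adapts the classical rotating-path example, which shows that Stieltjes integrals are not continuous in the supremum norm \citep[see][]{friz}. Take $h=J^{-1}\vee a^{1/s}$ for $\mathcal P$, and $h=1$ for $\mathcal P_H$. Put $r=a/8$ and
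\[
\bar\tau=\tanh(c_2a\,\Xi_1),\qquad F(t)=\tfrac12e^{-c_1(t-1+h)_+/h},\qquad
\lambda=\frac2{r^2}\log\Bigl(1+\frac{\bar\tau}F\Bigr).
\]
For $\vartheta$ uniform on $[0,2\pi]$, let $e^w=1/2$, $G^0=1$ and
\[
S^0_\vartheta=S_\vartheta^1=F\{1+r\sin(\lambda+\vartheta)\},\qquad G_\vartheta^1=F\{1+r\cos(\lambda+\vartheta)\},
\]
with the mass missing at the start placed at time $0$. Define $\bar P$ by the same $e^w$ and $G^0$, and by
\[
\bar S^0=F,\qquad\bar S^1=Fe^{r^2\lambda/2}=F+\bar\tau,\qquad\bar G^1=Fe^{-r^2\lambda/2}.
\]
All these curves are constant on $[0,1-h]$. On $[1-h,1]$ we have $r|\lambda'|\le Cc_2/h$, so the hazards of the curves built from $F$ lie in $[0,2c_1/h]$. They are therefore survival curves, bounded below by $1/4$, and Assumption~\ref{as:haz} holds when $h=1$. They lie within $a$ of $F$. Thus Assumption~\ref{as:nuis} holds with $\wh S^w=\wh G^1=F$, $\wh G^0=1$ and $\wh e^w=1/2$. Assumption~\ref{as:class} holds since $a\le h^s$.

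In arm $0$, $\E_\vartheta S_\vartheta^0=\bar S^0$. In arm $1$, the observed-data law is an affine function of $S^1(0)$, the at-risk probability $S^1G^1$, and the event subdensity $-G^1(S^1)'$. Averaging over $\vartheta$ gives $\E_\vartheta S^1_\vartheta(0)=F(0)=\bar S^1(0)$ and
\[
\E_\vartheta(S^1_\vartheta G^1_\vartheta)=F^2=\bar S^1\bar G^1,\qquad
\E_\vartheta\{G_\vartheta^1(S^1_\vartheta)'\}=FF'+\tfrac12r^2F^2\lambda'=\bar G^1(\bar S^1)' .
\]
Step~5 and \eqref{eq:sep} give a risk $\gtrsim a^2/h$. This equals $a\Gamma(a)$ for $\mathcal P$ and $a^2$ for $\mathcal P_H$. Steps 3, 6 and 7 prove parts (i) and (ii), and adding Step~4 proves part~(iii).\qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:rates}.}
Let $h_1=n^{-c/(2s-c)}$ and $h_2=n^{-c/(2s+c)}\ge h_1$. The increasing function $h^{2\beta}$ and the decreasing function $h^{c-2}n^{-c}$ meet at $h_1$, with value $n^{-\alpha_1}$. This bounds $\rho_n$, and also $\rho_n^+$ when $\kappa\ge2$.

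For $\kappa<2$, use \eqref{eq:five} with $N=n$. If $\zeta\le0$, the minimum of the first and third entries is largest at $h_1$, where it equals $n^{-\alpha_1}$. If $\zeta>0$, the minimum of the third and fifth entries is largest at $h_2$, where it equals $h_2^{2s-1}=n^{-\alpha_2}$. Conversely, suppose that $J\ge1/h_1$ and $r_S\ge h_2^s$. Then the choices $(h,p)=(h_1,1)$ and $(h_2,h_2)$ in \eqref{eq:rho} and \eqref{eq:rhoplus} attain these values.

The nuisance bounds follow from $a\le\omega$ and $\Gamma(u)\le u^{\beta/s}$. In the stated sharp case, $a=\omega$ and $\Gamma(a)=\omega^{\beta/s}$. Finally,
\[
\alpha_1=\frac{2s-2}{2s-1+s\kappa},\qquad\alpha_2=\frac{(2s-2)+1}{(2s-1+s\kappa)+2}.
\]
Hence $\alpha_2<\alpha_1$ exactly when $\alpha_1>1/2$, which rearranges to the stated condition on $c$.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:any}.}
The Faber--Schauder series of the continuous function $\tau_0(\x;\cdot)$ converges uniformly. Hence $\wh\tau-\tau_0=\sum_I(\wh\theta_I-\theta_I)B_I$. The difference $B_I(t')-B_I(t)$ vanishes unless the support of $B_I$ contains $t$ or $t'$, which happens for boundedly many nodes at each scale. Moreover,
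\begin{equation}\label{eq:hat}
\frac{|B_I(t')-B_I(t)|}{t'-t}\le\frac2{h_I\vee(t'-t)} .
\end{equation}
Since $a\le\omega$, \eqref{eq:node} gives $|\langle b_1+b_2\rangle_I|\lesssim\omega\mu_\x(I)$.

\emph{Part (i).}
Let $\pi_I$ be the fraction of grid points in the support of $B_I$, and put $v=h\vee m^{-1}$. At scale $h$ we have $\pi_I\lesssim v$ and $\sum_I\pi_I\lesssim1$. By \eqref{eq:node},
\[
\sum_{I:h_I=h}\pi_I(1+\bar\sigma_I^2/v)\lesssim1,\qquad
\sum_{I:h_I=h}\pi_I\E\langle b_1+b_2\rangle_I^2\lesssim v\omega^2 .
\]
Put $E^2=n^{-c}\log^3n+\omega^2$. We have $\Lambda_vN^{-c}\le n^{-c}\log^3n$, because $\Lambda_v=1$ unless $c=1/2$. Lemma~\ref{lem:node} now gives $\sum_{I:h_I=h}\pi_I\mathcal R_I\lesssim h^{2s}\wedge v^{\bar c}E^2$. Apply \eqref{eq:hat} and Minkowski's inequality, and split the sum at $h=1/m$:
\[
R_{\Delta,J}^{1/2}\lesssim\sum_hh^{-1}\bigl(h^s\wedge v^{\bar c/2}E\bigr)\lesssim m^{1-\bar c/2}E+(m^{-\bar c/2}E)^{\beta/s}.
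\]
The claim follows because $E^{2\beta/s}=(m^2E^2)^{\beta/s}(m^{-2\beta})^{1/s}\le m^2E^2+m^{-2\beta}$.

\emph{Part (ii).}
Now $\mu_\x(I)\lesssim h$ at scale $h$, so Lemma~\ref{lem:node} gives $\mathcal R_I^{1/2}\lesssim\{h^s\wedge(h/N)^{c/2}\}+(h^s\wedge\omega h)$. Write $D=t'-t$ and $h_N=N^{-c/(2s-c)}$. By \eqref{eq:hat}, the root mean squared error of the contrast, divided by $D$, is at most a multiple of
\[
\sum_h\frac{h^s\wedge(h/N)^{c/2}}{h\vee D}+\sum_h(h^\beta\wedge\omega).
\]
The second sum is $O\{\omega\log(e/\omega)\}$. In the first, the scales $h\ge D\vee h_N$ contribute $O\{(D\vee h_N)^{c/2-1}N^{-c/2}\}$. For the smaller scales, bound the summand by $(h/N)^{c/2}/D$ if $D\ge h_N$, and by $h^\beta$ otherwise. Both bounds sum to the same order, since $h_N^\beta=h_N^{c/2-1}N^{-c/2}$. This proves the risk bound.

By Markov's inequality, the profiles at which the mean squared error of the contrast exceeds $M_nD^2\varrho^2(t,t')$ have $P_\X$-measure at most $C/M_n$. At every other profile, Chebyshev's inequality bounds the noncoverage probability of \eqref{eq:ci} by $1/M_n$.\qed

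\end{document}
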